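# AN EXPONENTIAL LOWER BOUND FOR PRINCIPAL PIVOTING OF BOUNDED ORDER ON NONNEGATIVE $\mathbf P_0$-MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For each $k$ we construct linear complementarity problems of arbitrarily large order $n$ that can be solved by principal pivots of order one, although every solving sequence of principal pivots of order at most $k$ has length $2^{\Omega(n/k)}$. The matrices are nonnegative, have unit diagonal, and have all principal minors equal to 0 or 1. For matrices with these properties, it is PSPACE-complete to decide whether pivots of order at most $k$ can reach a solution.

## 1. Background

Cottle [5] proved that the principal pivoting method (PPM) processes every nondegenerate linear complementarity problem (LCP) with a row sufficient matrix. The symmetric version of the method uses only principal pivots of orders 1 and 2. Row sufficient matrices lie in the larger class $\mathbf P_0\cap\mathbf Q_0$, all of which is handled by Lemke's method [13], according to a theorem of Aganagić and Cottle [1]. How much of this larger class could be recovered by a better pivot rule, or by allowing principal pivots of somewhat larger order? We show that no bounded order is enough, even for $\mathbf P_0\cap\mathbf Q$. Our main result is that, even when pivots of order 1 do suffice, every rule using pivots of bounded order may need exponentially many of them.

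Given $q\in R^n$ and $M\in R^{n\times n}$, the problem $(q,M)$ asks for vectors $w,z$ with

$$w=q+Mz,\qquad w\ge0,\quad z\ge0,\qquad z^{\mathrm T}w=0. \tag{1}$$

We write $M\in\mathbf P_0$ if no principal minor of $M$ is negative, and $M\in\mathbf Q$ if (1) is solvable for all $q$. We write $M\in\mathbf Q_0$ if (1) is solvable whenever its linear constraints are consistent. A nonnegative matrix with positive diagonal belongs to $\mathbf Q$ [14].

The known exponential examples, such as those of Murty [16], Fathi [7], and Birge and Gana [2], defeat particular algorithms. Their matrices are $\mathbf P$-matrices, so a well chosen sequence of at most $n$ principal pivots solves each of them. For sufficient matrices, Fukuda, Lüthi, and Namiki [9] showed under a nondegeneracy assumption that a short sequence exists even if its pivots must obey the usual sign conditions. The bound proved here applies to *all* sequences of principal pivots of order at most $k$, with no sign conditions. We know of no earlier exponential bound of this kind for a class that Lemke's method processes.

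Our results are the following.

* There are problems of arbitrarily large order $n$, with $M$ a nonnegative $\mathbf P_0$-matrix having unit diagonal, that are solvable by pivots of order 1 but require at least $2^{n/(28(k+1))-1}$ principal pivots of order at most $k$ (Theorem 3).
* Each of these problems has a principal pivotal transform that obeys the same bound, yet is solved by Lemke's method and by the asymmetric PPM in at most $n+1$ pivots (Theorem 4).
* For such matrices and any fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish problems solvable by principal pivots of order 1 from problems not solvable by principal pivots of order at most $n^{1-\varepsilon}$ (Theorem 5).
* A $\mathbf Q$-matrix always admits a principal pivot of order at most $\lceil n/2\rceil$, and this is best possible in $\mathbf P_0\cap\mathbf Q$ for every $n$ (Theorem 6).

The proofs draw on the theory of rerouting shortest paths one vertex at a time. Kamiński, Medvedev, and Milanič [12] found graphs in which this takes exponentially many steps, and Bonsma [3] proved the reachability problem PSPACE-complete. Gajjar et al. [10] extended the latter result to changes of a fixed number of consecutive vertices. We need to realize rerouting by the principal pivots of a nonnegative $\mathbf P_0$-matrix, and to ensure that changing any $k$ indices at once gives no substantial shortcut.

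Section 2 gives the definitions and an example, and Section 3 records three elementary facts about bases. The two constructions just mentioned occupy Section 4. The lower bounds are proved in Section 5.

## 2. Definitions and an example

An index set $\alpha$ is a *basis* of $M$ if $M_{\alpha\alpha}$ is nonsingular. The empty set is a basis, with determinant 1. Exchanging $w_\alpha$ and $z_\alpha$ in $w=q+Mz$ gives the *tableau* of $\alpha$, whose matrix is the principal pivotal transform $\wp_\alpha(M)$. The basis is *feasible* if the constant column of its tableau is nonnegative, and *strictly feasible* if that column is positive.

Let $\triangle$ denote symmetric difference. Tucker's formula [18], [6] states that

$$\det\,(\wp_\alpha(M))_{\beta\beta}=\frac{\det M_{\alpha\triangle\beta,\ \alpha\triangle\beta}}{\det M_{\alpha\alpha}}. \tag{2}$$

Thus a principal pivot on $\beta$, whose *order* is $|\beta|$, is possible in the tableau of $\alpha$ exactly when $\alpha\triangle\beta$ is a basis. It produces the tableau of that basis. The class $\mathbf P_0$ is invariant under principal pivoting by (2). So is $\mathbf Q$, since a pivot preserves solutions and acts invertibly on $q$.

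**Definition.** Let $\mathcal B$ be a family of sets.

(i) A *$k$-sequence* of *length* $T$ in $\mathcal B$ is a list $\alpha_0,\dots,\alpha_T$ of members of $\mathcal B$ with $|\alpha_{i-1}\triangle\alpha_i|\le k$ for $i=1,\dots,T$.

(ii) Two members of $\mathcal B$ are *linked* if a 1-sequence joins them.

(iii) A $k$-sequence of bases of $M$ *solves* $(q,M)$ if it begins at $\emptyset$ and ends at a feasible basis.

A run of Murty's least-index method [15] that finds a solution gives a solving 1-sequence. Such a run of the symmetric PPM or of the criss-cross method [11] gives a solving 2-sequence.

**Example 1.** The matrix

$$M=\begin{pmatrix}0&2&-1&0&0\\0&0&2&-1&0\\0&0&0&2&-1\\-1&0&0&0&2\\2&-1&0&0&0\end{pmatrix}$$

admits no principal pivot of order 1 or 2. Nevertheless, it belongs to $\mathbf P_0\cap\mathbf Q$.

More generally, let $n\ge3$ be odd and put $M=2\Pi-\Pi^2$, where $(\Pi z)_i=z_{i+1}$ with indices modulo $n$. For $\alpha\neq\emptyset$, a nonzero term of $\det M_{\alpha\alpha}$ comes from a permutation of $\alpha$ that advances each index by a step of 1 or 2. The steps in each of its cycles add up to a positive multiple of $n$, and all the steps together add up to at most $2|\alpha|$. Hence $|\alpha|\ge\lceil n/2\rceil$, and the total is $n$ or $2n$.

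If the total is $n$, the permutation is a single cycle with, say, $j$ double steps and $n-2j$ single steps. Its term is

$$(-1)^{n-j-1}(-1)^j\,2^{n-2j}=2^{n-2j}>0.$$

If the total is $2n$, then $|\alpha|=n$ and all steps are double. This term is $-1$, and $\det M=2^n-1$. Therefore $M\in\mathbf P_0$. Finally,

$$M^{-1}=\sum_{i\ge0}2^{-i-1}\Pi^{\,i-1}$$

is a positive matrix and a principal pivotal transform of $M$, so $M\in\mathbf Q$.

## 3. Elementary properties of bases

The first proposition is included for contrast. It follows directly from the results of [5]; compare also [9].

**Proposition 1.** Any two bases $\alpha,\beta$ of a row sufficient matrix are joined by a 2-sequence of length at most $|\alpha\triangle\beta|$.

*Proof.* Row sufficiency is preserved by principal pivoting [5, Theorem 3], so we may assume $\alpha=\emptyset\ne\beta$. Take $i\in\beta$. If $m_{ii}\ne0$, then $\{i\}$ is a basis. Otherwise $m_{ij}\neq0$ for some $j\in\beta$, and then $m_{ji}\ne0$ by [5, Propositions 3, 6, 7 and 9]. In that case $\{i,j\}$ is a basis. Either pivot reduces the symmetric difference with $\beta$, and induction completes the proof. ■

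**Proposition 2.** If $M\in\mathbf P_0$ and $\beta$ is strictly feasible for $(q,M)$, then the problem has exactly one solution, and $\beta$ is its only feasible basis.

*Proof.* After pivoting we may assume $\beta=\emptyset$ and $q>0$. By a theorem of Fiedler and Pták [8], each $z\ne0$ has an index $i$ with $z_i\ne0$ and $z_i(Mz)_i\ge0$. For $z\ge0$ this gives $z_iw_i>0$. Hence the only solution is $(w,z)=(q,0)$. In any tableau that displays it, all the $w_i$ must be basic. ■

We now introduce matrices whose bases can be read from a graph. A *network* $G$ is an acyclic digraph with a vertex $s$ having no entering arc, a vertex $t$ having no leaving arc, and no arc $s\to t$. The other vertices are *inner*. A *route* is the set of inner vertices of a directed path from $s$ to $t$. The family consisting of $\emptyset$ and all the routes is denoted $\mathcal B(G)$.

For inner vertices $u,v$, let $a_{vu}$, $b_v$ and $c_u$ be the indicators of the arcs $u\to v$, $s\to v$ and $u\to t$, respectively. Put

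$$N(G)=bc^{\mathrm T}-A,\qquad A=(a_{vu}).$$

The entries of $N(G)$ belong to $\{0,1,-1\}$. The following is a form of the classical representation of paths by determinants, as used by Valiant [19].

**Proposition 3.** The minor $\det N(G)_{\alpha\alpha}$ equals 1 if $\alpha\in\mathcal B(G)$ and 0 otherwise.

*Proof.* List a nonempty $\alpha$ as $v_1,\dots,v_p$ in topological order. The matrix $B=-A_{\alpha\alpha}$ is strictly lower triangular. Its first row and last column vanish, so only its $(1,p)$ cofactor can be nonzero. That cofactor is $\prod_{i<p}a_{v_{i+1}v_i}$. Consequently,

$$\det(B+b_\alpha c_\alpha^{\mathrm T})=\det B+c_\alpha^{\mathrm T}(\operatorname{adj}B)\,b_\alpha=b_{v_1}\Big(\prod_{i<p}a_{v_{i+1}v_i}\Big)c_{v_p}.$$

The last expression is 1 if $s,v_1,\dots,v_p,t$ is a path and 0 otherwise. ■

## 4. Networks and principal pivoting

In general $N(G)$ is not a $\mathbf Q$-matrix. We shall enlarge $G$ so that a change of signs and one principal pivot make the matrix nonnegative. The enlargement creates many new bases, and these must not provide shortcuts between the old ones. As in [5], a *sign-changing matrix* is a diagonal matrix with diagonal entries $\pm1$.

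**Theorem 1.** Let $G$ be a network with inner vertex set $U$, and let $k\ge1$. By adding $4k+7$ inner vertices, and arcs incident with them, one can construct a network $\hat G$, a route $\gamma$ of $\hat G$ disjoint from $U$, and a sign-changing matrix $S$ equal to $+1$ on $U$, such that the matrices

$$\hat M=S\,N(\hat G)\,S,\qquad M=\wp_\gamma(\hat M)$$

and the family $\mathcal B(\hat G)$ have the following properties:

(i) $M$ is a nonnegative integer matrix with unit diagonal, and all its principal minors are 0 or 1. The bases of $\hat M$ are the sets $\alpha\in\mathcal B(\hat G)$, and those of $M$ are the corresponding sets $\alpha\triangle\gamma$.

(ii) Every member of $\mathcal B(\hat G)\setminus\mathcal B(G)$, including $\gamma$, is linked to $\emptyset$ in $\mathcal B(\hat G)$.

(iii) If a $k$-sequence of length $T$ in $\mathcal B(\hat G)$ leads from $\gamma$ or from $\emptyset$ to a route $\beta$ of $G$, then a $k$-sequence of length $T$ in $\mathcal B(G)$ leads from $\emptyset$ to $\beta$.

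*Proof.* Put $\ell=2(k+1)$. Introduce vertices $p_1,\dots,p_{2\ell}$ and $f,g,h$, and write

$$p_0=s,\qquad p_{2\ell+1}=t,\qquad \gamma=\{p_1,\dots,p_{2\ell}\},\qquad W=U\cup\{f,g,h\}.$$

Add the following arcs:

* (A) $p_j\to p_{j+1}$ and $p_j\to p_{j+2}$, whenever the subscripts are in range;
* (B) $p_\ell\to v$ and $v\to p_{\ell+1}$, for all $v\in W$;
* (C) $p_j\to f$ for even $j\le\ell$, and $f\to p_j$ for odd $j>\ell$;
* (D) $g\to v$ for $v\in U\cup\{f,t\}$, and $v\to h$ for $v\in U\cup\{f,s\}$.

An arc listed twice is included once. All arcs respect the order

$$p_0,\dots,p_\ell,\ g,\ U,\ f,\ h,\ p_{\ell+1},\dots,p_{2\ell+1},$$

with $U$ ordered topologically. Hence $\hat G$ is a network, $\gamma$ is a route, and the vertices of $W$ on any path are consecutive. Let $S$ have the entry $-1$ at $p_2,p_4,\dots,p_{2\ell}$ and $+1$ elsewhere.

(i) Sign changes do not affect principal minors. Proposition 3 and (2) therefore give the assertions about minors and bases. By (A) and (B), the set $\gamma\triangle\{v\}$ is a route for every inner vertex $v$. Thus $M$ has unit diagonal.

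To find the remaining entries, consider $w=N(\hat G)z$ and define $z_s=-c^{\mathrm T}z$. With $s$ admitted in the sums, the system reads

$$w_v=-\sum_{u\to v}z_u\quad(v\text{ inner}),\qquad z_s=-\sum_{u\to t}z_u. \tag{3}$$

Put

$$\xi_j=(-1)^{j+1}z_{p_j},\qquad \eta_j=(-1)^{j+1}w_{p_j},\qquad \varphi_j=\sum_{u\in W,\ u\to p_j}z_u,$$

and let $\xi_{-1}=0$. The rows of $M$ express $\xi_1,\dots,\xi_{2\ell}$ and $w_W$ in terms of $\eta_1,\dots,\eta_{2\ell}$ and $z_W$. Since $\varphi_j=0$ for even $j$, (3) gives

$$\eta_j=\xi_{j-1}-\xi_{j-2}-\varphi_j\quad(1\le j\le2\ell),\qquad \xi_0=\xi_{2\ell-1}-\xi_{2\ell}+\varphi_{2\ell+1}.$$

It follows that

$$\xi_j=\sum_{i=1}^{j+1}(\eta_i+\varphi_i)\quad(0\le j<2\ell),\qquad \xi_{2\ell}=\sum_{i=2}^{2\ell}(\eta_i+\varphi_i)+\varphi_{2\ell+1}. \tag{4}$$

All the coefficients in (4) are nonnegative integers. For $v\in W$, an arc $p_j\to v$ has $j$ even, so

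$$w_v=\sum_{j:\ p_j\to v}\xi_j-\sum_{u\in W,\ u\to v}z_u.$$

By (B), the first sum contains $\xi_\ell$, and $\xi_\ell$ contains $\varphi_{\ell+1}=\sum_{u\in W}z_u$. This absorbs the second sum. The coefficients of $w_v$ are therefore nonnegative integers as well.

(ii) Let $\alpha$ be a route of $\hat G$ that is not a route of $G$. We insert or delete one vertex at a time.

*Case 1: $f\in\alpha$.* No path contains both $f$ and a vertex of $U$. Delete $g$ and $h$ if they are present, using (B). Then insert every vertex that is bypassed by an arc $p_j\to p_{j+2}$ of the path. The path is now

$$p_0,p_1,\dots,p_i,\ f,\ p_j,p_{j+1},\dots,p_{2\ell+1},$$

with $i$ even and $j$ odd. If $i>0$, delete $p_{i-1}$ and then $p_i$. If $j<2\ell+1$, delete $p_{j+1}$ and then $p_j$. By (A) and (C), each deletion leaves a route. Repeating these steps leads to $\{f\}$, and one more deletion gives $\emptyset$.

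*Case 2: $\alpha\cap W=\emptyset$.* Insert the bypassed vertices to obtain $\gamma$. Then insert $f$ and apply Case 1.

*Case 3: $\alpha$ meets $W$ and $f\notin\alpha$.* The path enters $W$ from $s$ or $p_\ell$ and leaves it for $p_{\ell+1}$ or $t$. The only predecessor of $g$ is $p_\ell$, and the only successor of $h$ is $p_{\ell+1}$. Entering from $s$ and leaving for $t$ would therefore make $\alpha$ a route of $G$. Three possibilities remain.

* If the path enters from $p_\ell$ and leaves for $p_{\ell+1}$, delete its vertices in $W$ from first to last. This leads to Case 2.
* If it enters from $p_\ell$ and leaves for $t$, insert $g$ if absent, delete the vertices in $U$ from first to last, and insert $f$ after $g$. This leads to Case 1.
* If it enters from $s$ and leaves for $p_{\ell+1}$, insert $h$ if absent, delete the vertices in $U$ from last to first, and insert $f$ before $h$. This also leads to Case 1.

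(iii) Suppose a route of $\hat G$ meets $U$ but is not a route of $G$. Then it contains one of $p_\ell,g,h,p_{\ell+1}$, and hence one of $p_\ell,p_{\ell+1}$. Paths from $s$ to $p_\ell$ and from $p_{\ell+1}$ to $t$ use only arcs of type (A). The route therefore contains at least $\ell/2=k+1$ vertices of $\gamma$.

Define $\pi(\alpha)=\alpha$ for $\alpha\in\mathcal B(G)$, and $\pi(\alpha)=\emptyset$ for the other members of $\mathcal B(\hat G)$. We claim that $\pi$ takes $k$-sequences to $k$-sequences. The only case to check is

$$\alpha\in\mathcal B(G),\qquad\alpha'\notin\mathcal B(G),\qquad|\alpha\triangle\alpha'|\le k.$$

Here $\alpha'$ has at most $k$ vertices in $\gamma$, so it misses $U$. Hence $|\pi(\alpha)\triangle\pi(\alpha')|=|\alpha|\le k$. Since $\pi(\gamma)=\pi(\emptyset)=\emptyset$, the result follows. ■

Our second construction starts from a *layered graph* $H$. This has disjoint vertex sets $L_1,\dots,L_m$ and edges only between consecutive layers. A *chain* is a sequence $x=(x_1,\dots,x_m)$ with $x_j\in L_j$ and consecutive terms joined. Two chains are *adjacent* if they differ in exactly one layer. They are *compatible* if every sequence that agrees in each layer with one of the two is a chain. Compatible chains are connected through adjacent ones, with each layer changed at most once.

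We shall repeat each layer $k+1$ times and use a two-element label to represent a change in progress. Labels that stand for two values at once are used in a similar way in Ohsaka's alphabet squaring [17].

**Theorem 2.** Let $H$ be a layered graph with a chain $x^0$, and let $k\ge1$. One can construct a network $G$ with

$$(k+1)\sum_{j=1}^m\binom{|L_j|+1}{2}$$

inner vertices, having a route $\rho(x)$ for each chain $x$, with the following properties:

(i) In $\mathcal B(G)$, the empty set is linked to $\rho(x^0)$, every member is linked to some $\rho(x)$, and $\rho(x)$ is linked to $\rho(x')$ whenever $x$ and $x'$ are adjacent.

(ii) If a $k$-sequence of length $T$ in $\mathcal B(G)$ leads from $\emptyset$ to $\rho(x)$, then there are chains $x^0,x^1,\dots,x^T=x$ in which consecutive members are compatible.

*Proof.* Put $r=k+1$. The inner vertices are the triples $(j,i,X)$, where $1\le j\le m$, $1\le i\le r$, and $X\subseteq L_j$ has one or two elements. Call $j$ the *block*, $(j,i)$ the *position*, and $X$ the *label*. Positions are ordered lexicographically. The arcs are:

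* $(j,i,X)\to(j,i,Y)$ if $Y\subsetneq X$;
* $(j,i,X)\to(j,i+1,Y)$ if $Y\subseteq X$;
* $(j,r,X)\to(j+1,1,Y)$ if each element of $X$ is joined to each element of $Y$;
* $s\to(1,1,X)$ and $(m,r,X)\to t$, for all labels $X$;
* $(j,i,\{x_j^0\})\to t$, for all $j$ and $i$.

Let $\rho(x)$ consist of all the vertices $(j,i,\{x_j\})$.

A route occupies an initial segment of the positions, and within each block its labels form a decreasing sequence of sets. Call a route *full* if it occupies every position. Any other route ends at a vertex of $\rho(x^0)$. For $\alpha\in\mathcal B(G)$, let $\alpha^+$ be the full route obtained by adding the vertices of $\rho(x^0)$ at the unoccupied positions. Adding them in order shows that $\alpha$ is linked to $\alpha^+$. In particular, $\emptyset$ is linked to $\emptyset^+=\rho(x^0)$. Let $X_j(\alpha)$ be the last label of $\alpha^+$ in block $j$.

(i) Let $\alpha$ be full, and choose any $x_j\in X_j(\alpha)$ for each $j$. The third kind of arc shows that $x$ is a chain. We claim that $\alpha$ is linked to $\rho(x)$.

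Suppose block $j$ of $\alpha$ has a two-element label, and let $v=(j,i,X)$ be its last vertex with such a label. All later labels in the block equal $\{x_j\}$. Put $v'=(j,i,\{x_j\})$. If $v'$ is absent, the successor of $v$ is $t$ or lies at the next position, and it also receives an arc from $v'$. So $v'$ may be inserted after $v$. The predecessor of $v$ is $s$ or lies at the preceding position, and it also sends an arc to $v'$. So $v$ may now be deleted. The route remains full and its last labels still contain the chosen $x_j$. Repeating this removes all two-element labels and proves the claim.

If $x$ and $x'$ differ only in layer $j$, replace every label of $\rho(x)$ in block $j$ by $\{x_j,x_j'\}$. The result is a full route. By the claim it is linked to both $\rho(x)$ and $\rho(x')$.

(ii) For each $\alpha\in\mathcal B(G)$, fix a chain $x(\alpha)$ with $x_j(\alpha)\in X_j(\alpha)$. Then $x(\emptyset)=x^0$ and $x(\rho(x))=x$. It suffices to show that $x(\alpha)$ and $x(\beta)$ are compatible when $|\alpha\triangle\beta|\le k$.

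A position at which $\alpha^+$ and $\beta^+$ share no vertex must be occupied by $\alpha$ or $\beta$, and so it contributes an element to $\alpha\triangle\beta$. There are at most $k<r$ such positions. Hence $\alpha^+$ and $\beta^+$ share a vertex in every block.

Let $Y$ be the label of a shared vertex in block $j+1$. Since labels decrease,

$$X_{j+1}(\alpha)\cup X_{j+1}(\beta)\subseteq Y,$$

and $Y$ is contained in the first label of each of the two routes in that block. Every element of $X_j(\alpha)\cup X_j(\beta)$ is therefore joined to every element of $Y$. As this holds for all $j<m$, the two chains are compatible. ■

## 5. The lower bounds

We need a layered graph whose chains are connected but far apart. The graphs of [12] were the first with exponential rerouting distance. The following counter makes the properties we need easy to check.

Let $H_m$ have $L_1=\{0,1,2\}$, and let $L_2,\dots,L_m$ be copies of the integers modulo 7. Join $x\in L_j$ to $y\in L_{j+1}$ when $y-2x$ is congruent to 0, 1 or 2. With $x_0=0$, the relations

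$$d_j\equiv x_j-2x_{j-1}\pmod 7$$

give a bijection between chains and digit strings $d\in\{0,1,2\}^m$. The *value* of a chain is the integer $\sum_j2^{m-j}d_j$.

**Proposition 4.** Any two chains of $H_m$ are connected through adjacent chains. The values of two compatible chains differ by at most 2.

*Proof.* Given a nonzero digit string, lower its last nonzero digit $d_j$ by 1 and, if $j<m$, raise $d_{j+1}$ from 0 to 2. This changes only $x_j$ and lowers the string lexicographically. Repetition leads to the zero chain.

Now let two chains differ only in layer $j$. Their digits can differ only in places $j$ and $j+1$. If $j<m$, the integer

$$2(d_j'-d_j)+(d_{j+1}'-d_{j+1})$$

is divisible by 7 and has absolute value at most 6. It is therefore zero, and the values agree. If $j=m$, the values differ by at most 2. Between compatible chains each layer needs to be changed at most once, which gives the second assertion. ■

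We can now prove the main result.

**Theorem 3.** For all positive integers $k$ and $m$ there is an LCP $(q,M)$ with integer data and of order $n\le28m(k+1)$ such that:

(i) $M$ is nonnegative, has unit diagonal, and has all principal minors equal to 0 or 1. In particular, $M\in\mathbf P_0\cap\mathbf Q$.

(ii) The problem has exactly one solution and exactly one feasible basis. Any two bases of $M$ are linked, so principal pivots of order 1 can solve the problem.

(iii) Every $k$-sequence that solves the problem has length at least

$$2^{m-1}\ \ge\ 2^{\,n/(28(k+1))-1}.$$

*Proof.* Apply Theorem 2 to $H_m$ and the zero chain $x^0$. Then apply Theorem 1 to the resulting network $G$. This gives $\hat G,\gamma,\hat M$ and $M$, with

$$n=\big(6+28(m-1)\big)(k+1)+4k+7\le28m(k+1).$$

Part (i) follows from Theorem 1(i). By Proposition 4 and Theorem 2(i), every member of $\mathcal B(G)$ is linked to $\emptyset$. Theorem 1(ii) extends this to $\mathcal B(\hat G)$. The map $\alpha\mapsto\alpha\triangle\gamma$ preserves symmetric differences, so any two bases of $M$ are linked.

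Let $x^*$ be the chain with digits $(2,0,\dots,0)$. Its value is $2^m$. List the route $\beta=\rho(x^*)$ in order as $v_1,\dots,v_\mu$, where $\mu=m(k+1)\geq2$. Since $x_j^*\equiv2^j\not\equiv0\pmod 7$, this route misses $\rho(x^0)$. The only arcs of $\hat G$ within $\beta\cup\{s,t\}$ are therefore those of the path itself.

Define

$$\hat q_{v_1}=-1,\qquad \hat q_{v_i}=1\quad(2\le i\le \mu),\qquad \hat q_u=2n+1\quad(u\notin\beta).$$

When $z$ vanishes outside $\beta$, the rows of $w=\hat q+\hat Mz$ indexed by $\beta$ are

$$w_{v_1}=-1+z_{v_\mu},\qquad w_{v_i}=1-z_{v_{i-1}}\quad(2\le i\le \mu). \tag{5}$$

The basic solution of $\beta$ has $z_{v_i}=1$ for all $i$. It also has $w_u\ge 2n+1-\mu>0$ for $u\notin\beta$, because the entries of $\hat M$ lie in $\{0,1,-1\}$. Thus $\beta$ is strictly feasible.

Let $(q,M)$ be obtained from $(\hat q,\hat M)$ by pivoting on $\gamma$. Its data are integers because $\det\hat M_{\gamma\gamma}=1$. By Proposition 2 it has a unique solution, and its only feasible basis is $\beta\triangle\gamma$. This completes (ii).

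A $k$-sequence of length $T$ solving $(q,M)$ corresponds to a $k$-sequence from $\gamma$ to $\beta$ in $\mathcal B(\hat G)$. Theorems 1(iii) and 2(ii) convert it into chains $x^0,\dots,x^T=x^*$ with consecutive members compatible. Their values pass from 0 to $2^m$ and change by at most 2 at each step. Hence $T\ge2^{m-1}$. ■

The difficulty comes from having to return to a complementary tableau after exchanging at most $k$ pairs. The asymmetric PPM of [5] and Lemke's method are free of this requirement. Both exchange the driving variable with the blocking variable and then drive the complement of the latter.

**Theorem 4.** Let $(\hat q,\hat M)$ be the problem constructed in the preceding proof. Then $\hat M\in\mathbf P_0\cap\mathbf Q$, principal pivots of order 1 can solve the problem, and every solving $k$-sequence has length at least $2^{m-1}$. On the other hand, the asymmetric PPM solves it in $m(k+1)\le n$ pivots. Lemke's method, with the covering vector of all ones, solves it in $m(k+1)+1$ pivots.

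*Proof.* The first two assertions follow from Theorem 3, since $(\hat q,\hat M)$ is a principal pivotal transform of $(q,M)$. The lower bound is proved as before, because Theorem 1(iii) also covers sequences starting at $\emptyset$.

In the two runs described next, the vector $z$ vanishes outside $\beta$ and its components lie between 0 and 2. Hence every $w_u$ with $u\notin\beta$ stays positive, and only the rows (5) affect the ratio tests.

In the asymmetric PPM the distinguished variable must be $w_{v_1}$. For $i=1,\dots,\mu-1$, the driving variable $z_{v_i}$ rises to 1 and is blocked by $w_{v_{i+1}}$ alone. Then $z_{v_\mu}$ rises to 1 and brings $w_{v_1}$ to zero. The problem is solved after $\mu$ pivots.

Lemke's method adds the artificial variable $z_0$ to each right-hand side. Its first pivot exchanges $z_0$ with $w_{v_1}$, giving $z_0=1$. For $i=1,\dots,\mu-1$, the variable $z_{v_i}$ rises to 2 and is blocked by $w_{v_{i+1}}$ alone. When $z_{v_\mu}$ is driven,

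$$z_0=1-z_{v_\mu},\qquad z_{v_i}=1+z_0\quad(i<\mu).$$

The blocking variable is $z_0$, and the method stops after $\mu+1$ pivots. ■

The same constructions show that it is hard to tell whether small pivots can succeed at all. We use the following theorem of Bonsma [3]. Given a graph and two shortest paths with the same ends, it is PSPACE-complete to decide whether one can be changed into the other through shortest paths, replacing one vertex at a time.

**Theorem 5.** For each fixed $k\ge1$, it is PSPACE-complete to decide whether an LCP with integer data has a solving $k$-sequence. For each fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish problems of order $n$ that have a solving 1-sequence from those that have no solving $\lfloor n^{1-\varepsilon}\rfloor$-sequence. Both hardness statements hold for uniquely solvable problems whose matrices satisfy Theorem 3(i).

*Proof.* A solving sequence can be guessed while storing only two consecutive bases, and nonsingularity and feasibility can be tested in polynomial time. Membership in PSPACE follows from Savitch's theorem.

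Given an instance of Bonsma's problem, group the inner vertices of the shortest paths by their distance from one end. This gives a layered graph $H$, with $\nu$ vertices say, whose chains are the shortest paths. Let $x^0$ and $x^*$ be the two given chains. Apply Theorem 2 and then Theorem 1, and put $\beta=\rho(x^*)$. Set

$$\hat q=\bar w-\hat M\bar z,$$

where $\bar z$ is the indicator vector of $\beta$ and $\bar w$ is that of its complement. Then $\beta$ is strictly feasible. Pivot on $\gamma$ to obtain $(q,M)$. By Proposition 2, its solution is unique and its only feasible basis is $\beta\triangle\gamma$. The construction takes time polynomial in the size of the instance and in $k$.

If $x^0$ and $x^*$ are connected through adjacent chains, Theorems 1(ii) and 2(i) give a solving 1-sequence. If they are not, Theorems 1(iii) and 2(ii) exclude a solving $k$-sequence. This proves the first hardness statement.

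For the second, note that $n\le C(k+1)$ with $C=\nu^2+7$. Choose $k+1=(2C)^{\lceil1/\varepsilon\rceil}$, which is polynomial in $\nu$. Then

$$n^{1-\varepsilon}\le C(k+1)^{1-\varepsilon}\le\frac{k+1}{2}\le k,$$

as required. ■

Finally, we determine how large the very first pivot can be forced to be. Here we use a theorem of Caccetta and Häggkvist [4]: a digraph on $p$ vertices, without loops or parallel arcs and with every out-degree at least 2, has a directed cycle of length at most $\lceil p/2\rceil$.

**Theorem 6.** Let $n\ge2$.

(i) Every $\mathbf Q$-matrix of order $n$ has a nonempty basis with at most $\lceil n/2\rceil$ elements.

(ii) Some matrix of order $n$ in $\mathbf P_0\cap\mathbf Q$ has no nonempty basis with fewer than $\lceil n/2\rceil$ elements.

(iii) Some matrix of order $n$ in $\mathbf P_0\cap\mathbf Q_0$ has $\{1,\dots,n\}$ as its only nonempty basis.

*Proof.* (i) Among the nonempty principal submatrices that belong to $\mathbf Q$, choose one of least order $p$ and call it $B$. We may assume its diagonal is zero, and hence $p\ge2$. Each row of $B$ has a positive entry, since otherwise a negative constant in that row would make the problem infeasible.

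Each row also has a negative entry. Indeed, if row $i$ were nonnegative, then taking $q_i=1$ would force $z_i=0$ in every solution. The other components of $q$ being arbitrary, deletion of row and column $i$ would leave a smaller $\mathbf Q$-matrix.

The digraph of nonzero entries of $B$ thus has all out-degrees at least 2. A shortest directed cycle has length at most $\lceil p/2\rceil$ and has no chord. The corresponding principal submatrix has exactly one nonzero entry in each row and column, so it is nonsingular.

(ii) For odd $n$, use Example 1. For $n=2\ell$, take the network on $p_0,\dots,p_{2\ell+1}$ having only the arcs (A) from the proof of Theorem 1, and form $SNS$ with the same signs. Every route has at least $\ell$ vertices. By Proposition 3, this matrix belongs to $\mathbf P_0$ and has no smaller nonempty basis. The derivation of (4), with all $\varphi_j=0$, is valid for every $\ell\ge1$. It shows that the inverse of $SNS$ is nonnegative with unit diagonal. Hence $SNS\in\mathbf Q$.

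(iii) Let $G$ be a single path with $n$ inner vertices. By Proposition 3, it remains only to check that $N(G)\in\mathbf Q_0$. The equations are

$$w_1=q_1+z_n,\qquad w_i=q_i-z_{i-1}\quad(2\le i\le n).$$

Feasibility requires $q_2,\dots,q_n\ge0$. If $q_1\ge0$ as well, then $z=0$ is a solution. Otherwise $z=(q_2,\dots,q_n,-q_1)$ is one. ■

### Discussion

A shortest solving sequence never repeats a basis, so its length is less than $2^n$. Moreover, the problems of Theorem 3 can be padded to any larger order by taking a direct sum with an identity matrix and appending positive constants to $q$. For every fixed $k$, therefore, the worst-case length of a shortest solving $k$-sequence is $2^{\Theta(n)}$ among the problems in $\mathbf P_0\cap\mathbf Q$ that have one. For row sufficient matrices and $k\ge2$, the corresponding length is at most $n$ by Proposition 1. Our lower bound remains superpolynomial whenever $k=o(n/\log n)$. We do not know whether the exponent $n/k$ has the right order when $k$ grows with $n$.

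These results concern principal pivots on the given system. They do not apply to methods that perturb the matrix, add variables, or exchange more than $k$ pairs before restoring complementarity. Nor do they give a lower bound for $\mathbf P$-matrices or sufficient matrices. They show that the symmetric PPM cannot be extended to all of $\mathbf P_0\cap\mathbf Q$ by changing its pivot rule or by raising the order of its pivots to any fixed bound.
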